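# A short proof of exponential stability for the continuous method model of general variational inequalities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Xu and Ou proved that a projection model for the general variational inequality GVI(F,G,X) converges exponentially to an equilibrium $x^*$ from every initial point. They assume that $F$ and $G$ are continuously differentiable, that $F$ is $G$-strongly monotone at $x^*$, and that $G+\beta F$ is strongly monotone with symmetric Jacobian. We give a shorter proof under the same assumptions, by replacing their merit function $V$ with $e^V-1$. The proof needs no level sets, no prior convergence theorem and no Jacobian bound along the trajectory. It also gives a decay rate independent of the initial point, although the prefactor still depends on that point. Two special cases stated by Xu and Ou are corrected.

**KEYWORDS:** general variational inequality, projection dynamics, exponential stability, Lyapunov function

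**MSC2010:** 65K05 90C33 34D23

## INTRODUCTION

Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F,G\colon\mathbb R^n\to\mathbb R^n$ be continuous. The general variational inequality GVI(F,G,X) [1] asks for a point $x$ with

$$G(x)\in X,\qquad (y-G(x))^{\mathrm T}F(x)\geqslant0,\quad\forall y\in X. \tag{1}$$

Fix $\beta>0$, and let $P_X$ be the Euclidean projection onto $X$. The solutions of (1) are the zeros of the residual

$$E(x)=G(x)-P_X[G(x)-\beta F(x)],$$

and the continuous method model of Ou and Lin [2] seeks them by following the system

$$\frac{\mathrm dx}{\mathrm dt}=-E(x),\qquad x(t_0)=x_0. \tag{2}$$

Xia and Wang [3] had earlier studied a neural network of this type, and proved exponential stability under assumptions that include a global bound on $\nabla F+\nabla G$. (A related paper is [4], whose text we have not been able to consult.) For $F(x)=x$, the recent results in [5, 6] allow moving constraint sets and nonsymmetric Jacobians, but they require global Lipschitz-type bounds and do not cover the setting below.

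The closest work is that of Xu and Ou [7], who proved exponential stability of (2) without a global bound. Their argument confines the trajectory to a level set of a merit function $V$, shows that this set is compact and convex, and invokes a convergence lemma whose proof is referred to [2]. It then bounds the Jacobian on the level set and estimates $V$ by a double integral. The resulting rate depends on $x_0$.

The level set is needed there because $V(x)$ may grow faster than $\|x-x^*\|^2$. Our observation is that the bounded function $1-e^{-V}$ has a global quadratic bound automatically. As a result, $e^V-1$ satisfies a linear differential inequality on all of $\mathbb R^n$, and one integration proves the theorem.

The function $V$ is the one used in [7]. Inequality (5) below is also known (see He [8] and [2, 7]), and we derive it in full. Rescaling a Lyapunov function to make it decay exponentially is an established device in control theory; see Praly and Wang [9] and the proof of Theorem 2 in Grüne, Sontag and Wirth [10]. What we add is the explicit rescaling for (2) and the proof that it yields.

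## MAIN RESULT

We recall two notions of monotonicity and two textbook facts. Beyond these, the proof uses only calculus and the existence and continuation theorems for ordinary differential equations.

**Definition 1** $F$ is *$G$-strongly monotone at $x^*$* with modulus $\omega>0$ if

$$[F(x)-F(x^*)]^{\mathrm T}[G(x)-G(x^*)]\geqslant\omega\|x-x^*\|^2,\quad\forall x\in\mathbb R^n.$$

**Definition 2** $H\colon\mathbb R^n\to\mathbb R^n$ is *strongly monotone* with modulus $\mu>0$ if

$$[H(x)-H(y)]^{\mathrm T}(x-y)\geqslant\mu\|x-y\|^2,\quad\forall x,y\in\mathbb R^n.$$

It is *monotone* if this holds with $\mu=0$.

**Lemma 1** *If $a,b\in\mathbb R^n$ and $p=P_X(a)-P_X(b)$, then $p^{\mathrm T}(a-b-p)\geqslant0$. In particular, $\|p\|\leqslant\|a-b\|$.*

*Proof:* The optimality conditions for the two projections give $p^{\mathrm T}(a-P_X(a))\geqslant0$ and $-p^{\mathrm T}(b-P_X(b))\geqslant0$. Add them. The last claim follows from the Cauchy–Schwarz inequality. □

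**Lemma 2** (Poincaré lemma; see [11, Section 4.1]) *A continuously differentiable mapping $\mathbb R^n\to\mathbb R^n$ whose Jacobian is everywhere symmetric is the gradient of a $C^2$ function.*

The next theorem has the hypotheses of [7, Theorem 1].

**Theorem 1** *Suppose that $E(x^*)=0$ and that:*

(a) *$F$ is $G$-strongly monotone at $x^*$ with modulus $\omega>0$;*

(b) *$G+\beta F$ is strongly monotone with modulus $\mu>0$;*

(c) *$F$ and $G$ are of class $C^1$;*

(d) *$\nabla G(x)+\beta\nabla F(x)$ is symmetric for every $x$.*

*Then there are a constant $c_1>0$ and a continuous function $K\colon\mathbb R^n\to(0,\infty)$ such that, for every $x_0\in\mathbb R^n$, the solution of (2) exists on $[t_0,\infty)$ and satisfies*

$$\|x(t)-x^*\|\leqslant K(x_0)\,\|x_0-x^*\|\,e^{-c_1(t-t_0)},\quad\forall t\geqslant t_0.$$

*In particular, $\|x(t)-x^*\|\leqslant c_2e^{-c_1(t-t_0)}$ for some $c_2>0$ depending on $x_0$.*

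*Proof:* Translate the variable $x$ so that $x^*=0$, and put

$$u=G(x)-G(0),\qquad v=\beta[F(x)-F(0)].$$

By (c), (d) and Lemma 2, $u+v=\nabla V(x)$ for a $C^2$ function $V$ with $V(0)=0$. By (b),

$$V(x)=\int_0^1x^{\mathrm T}\nabla V(\tau x)\,\mathrm d\tau\geqslant\frac\mu2\|x\|^2. \tag{3}$$

There is also a constant $L>0$ such that

$$1-e^{-V(x)}\leqslant L\|x\|^2,\quad\forall x\in\mathbb R^n. \tag{4}$$

Indeed, in a ball around $0$ the left side is at most $V(x)=O(\|x\|^2)$, by Taylor's theorem and $\nabla V(0)=0$. Outside that ball it is at most $1$.

Apply Lemma 1 with $a=G(x)-\beta F(x)$ and $b=G(0)-\beta F(0)$. Here $a-b=u-v$, and $p=u-E(x)$ because $E(0)=0$. Thus $(u-E(x))^{\mathrm T}(E(x)-v)\geqslant0$. Expanding and using (a) gives

$$\nabla V(x)^{\mathrm T}E(x)\geqslant\|E(x)\|^2+u^{\mathrm T}v\geqslant\beta\omega\|x\|^2. \tag{5}$$

Since $E$ is locally Lipschitz, (2) has a unique maximal solution. Set $W=e^V-1$ and $c_1=\beta\omega/(2L)$. Along the solution, (5) and (4) give

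$$\frac{\mathrm dW}{\mathrm dt}\leqslant-\beta\omega\,e^V\|x\|^2\leqslant-2c_1e^V(1-e^{-V})=-2c_1W.$$

Integrating, and using (3) with $V\leqslant W$, we obtain

$$\frac\mu2\|x(t)\|^2\leqslant W(x(t))\leqslant W(x_0)\,e^{-2c_1(t-t_0)}.$$

So the solution is bounded in forward time, and hence exists for all $t\geqslant t_0$. By (4), $W(x_0)\leqslant Le^{V(x_0)}\|x_0\|^2$, and the theorem holds with $K(x_0)=\sqrt{2Le^{V(x_0)}/\mu}$. □

**Remark 1** Inequality (4) replaces the level set, the convergence lemma, the Jacobian bound and the double integral of [7]. The convergence lemma could simply be omitted from that proof. The rest would still give only the rate $\beta\omega/c$, where $c$ bounds $\|\nabla G+\beta\nabla F\|$ on the level set of $x_0$. A rate common to all trajectories would then take a further argument, combining global attraction with local exponential stability as in [12, Section 3.1]. The proof above needs no such step.

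**Remark 2** The rate in [7] can tend to zero as $x_0$ grows. Take $n=1$, $X=\mathbb R$, $\beta=1$, $x^*=0$ and

$$F(x)=\frac{x}{1+x^2},\qquad G(x)=x+x^3.$$

Since $FG=x^2$ and $(F+G)'\geqslant1+2x^2$, conditions (a)–(d) hold with $\omega=\mu=1$. The rate in [7] is at most $1/(1+2x_0^2)$. On the other hand,

$$V(x)=\frac{x^2}{2}+\frac{x^4}{4}+\frac12\ln(1+x^2)\leqslant x^2+\frac{x^4}4\leqslant-\ln(1-x^2),\quad |x|<1.$$

Hence (4) holds with $L=1$, and our proof gives $c_1=1/2$ for every $x_0$.

The price is a rapidly growing prefactor, and some such growth is unavoidable. In this example (2) is the scalar system considered in [12, Section 3.1], whose solutions satisfy

$$x(t)\,e^{x(t)^2/2}=x_0\,e^{x_0^2/2}\,e^{-(t-t_0)}.$$

Travelling from $x_0>1$ to $1$ takes time at least $(x_0^2-1)/2$. Any estimate with a fixed rate $c_1$ therefore has $c_2\geqslant e^{c_1(x_0^2-1)/2}$. In particular, $K$ cannot be taken constant in Theorem 1.

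**Remark 3** Condition (d) cannot be dropped. Let $X=\mathbb R^2$ and $\beta=1$, let $J$ be the rotation through a right angle, and put $F(x)=Jx$ and $G(x)=x+Jx$. Then (a)–(c) hold at $x^*=0$ with $\omega=\mu=1$. However, (2) reads $\mathrm dx/\mathrm dt=-Jx$, so $\|x(t)\|$ is constant.

We finish with the special cases $G(x)=x$ and $F(x)=x$.

**Corollary 1** *Let one of $F$, $G$ be the identity. Let the other, denoted by $H$, be $C^1$ and monotone with symmetric Jacobian. Suppose that $E(x^*)=0$ and that, for some $\omega>0$,*

$$[H(x)-H(x^*)]^{\mathrm T}(x-x^*)\geqslant\omega\|x-x^*\|^2,\quad\forall x\in\mathbb R^n. \tag{6}$$

*Then the conclusion of Theorem 1 holds.*

*Proof:* Condition (a) is (6), condition (b) holds with $\mu=\min\{1,\beta\}$, and (c) and (d) are immediate. □

**Remark 4** Corollaries 1 and 2 of [7] assert exponential convergence in these cases without (6), and in that form both fail. Take $n=1$, $X=[0,\infty)$ and $\beta=1$, so that $E=\min\{F,G\}$. Let $F$ and $G$ be $x$ and $x^3$, in either order. The only equilibrium is $0$, but the trajectory from $x_0=1\in X$ is

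$$x(t)=[1+2(t-t_0)]^{-1/2},$$

which does not decay exponentially. The main theorem of [7] is unaffected, since (a) fails in this example.

## REFERENCES

1. Noor MA (1988) General variational inequalities. *Appl Math Lett* **1**, 119–121.

2. Ou YG, Lin HC (2016) A continuous method model for solving general variational inequality. *Int J Comput Math* **93**, 1899–1920.

3. Xia YS, Wang J (2004) A general projection neural network for solving monotone variational inequalities and related optimization problems. *IEEE Trans Neural Netw* **15**, 318–328.

4. Gao XB, Dong N (2007) Exponential stability of a general projection neural network. *J Shaanxi Normal Univ (Nat Sci Ed)* **35**(1), 5–8.

5. Dey S, Reich S (2022) A neural network for solving inverse quasi-variational inequalities. arXiv:2204.05707.

6. Tran VN (2026) Second-order dynamical systems with fixed-time stability for inverse quasi-variational inequality problems. arXiv:2612.30359.

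7. Xu WJ, Ou YG. Exponential stability of the continuous method model for solving general variational inequality problems.

8. He BS (1999) Inexact implicit methods for monotone general variational inequalities. *Math Program* **86**, 199–217.

9. Praly L, Wang Y (1996) Stabilization in spite of matched unmodeled dynamics and an equivalent definition of input-to-state stability. *Math Control Signals Syst* **9**, 1–33.

10. Grüne L, Sontag ED, Wirth FR (1999) Asymptotic stability equals exponential stability, and ISS equals finite energy gain—if you twist your eyes. *Syst Control Lett* **38**, 127–134.

11. Ortega JM, Rheinboldt WC (1970) *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, NY.

12. Andrieu V (2015) Lyapunov functions obtained from first order approximations. arXiv:1511.06588.
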